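\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inn}{in}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Almost Global Quota for Online Apportionment\\ with Large Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

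\begin{abstract}
In online apportionment, $n$ parties receive fractional seat entitlements in each of $T$ elections, and these must be rounded at once without changing their sum. If the future is known, the cumulative seats of every party can be kept within one of its cumulative entitlement. Online, the best deviation is linear in $n$ for deterministic methods, and it is unbounded even for randomized methods facing votes that are fixed in advance.

We show that this gap almost vanishes when elections are large. Define the size of an election as the total distance of its entitlements from the nearest integers. Suppose that the votes are fixed in advance, that every election has size at least $W$, and that $T$ and $W$ are known. We construct a randomized online method that always fills the house exactly, always respects quota within each election, gives each party exactly its entitlement in expectation, and with high probability keeps all cumulative deviations at most $1+O(\log^2(nT)/\sqrt W)$. Nothing is assumed about which parties take part in which elections. The excess over one is optimal up to the logarithmic factor: for $\log T\le W$, every method can be forced to deviate by $1+\Omega(\sqrt{\log T/W})$. If all entitlements are multiples of $1/q$ and $W$ is at least a large constant times $q^2\log^3(nT)$, the deviation is at most one with high probability.

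The proof rounds the parties independently and repairs the house sizes by moving single seats in time. Its main step is an online form of stochastic localization that keeps these repairs small over the whole horizon.
\end{abstract}

\section{Introduction}

An apportionment method turns fractional claims on the seats of a house into whole seats. Among the oldest requirements on such a method is \emph{quota}: each party should get its claim rounded up or down~\cite{BY}. When seats are distributed repeatedly, the same party can be rounded down many times, so it is natural to ask for quota twice. \emph{Local quota} applies to each election, and \emph{global quota} applies to the running totals. A lottery can in addition be \emph{ex-ante proportional}, meaning that each party gets its exact claim in expectation~\cite{Grimmett}.

If all elections are known beforehand, the three properties can be had together~\cite{GPP,CCGV}. Cembrano, Correa, Griesbach, and Verdugo~\cite{CCGV} asked what survives when each election must be settled before the next is seen. They proved that global quota can be guaranteed only for $n\le3$ parties, and that the best worst-case gap between cumulative seats and cumulative claims is $(n-1)/2$. Their adversary reacts to the allocations. They closed by asking whether smaller deviations or stronger axioms become possible against an \emph{oblivious} adversary, who fixes all votes in advance.

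For unrestricted instances, the literature on carpooling gives a discouraging answer. Randomization helps, but the optimal deviation still grows like $(\log T)^{1/3}$ over $T$ elections among sufficiently many parties~\cite{AANRSW,Lei}. Global quota asks for a deviation below one.

These lower bounds, and that of~\cite{CCGV}, use elections in which two parties compete for one seat. The seats of a parliament, the posts in a recruitment round, and the places on a citizens' panel are instead filled many at a time. It is not evident that this should help. A large election may involve a tiny and arbitrary fraction of all parties, and for deterministic methods the deviation remains polynomial (Proposition~\ref{prop:det}). We prove that for lotteries it removes almost the entire cost of not knowing the future.

\subsection{Our Contribution}

Write $v^t_i\in[0,1]$ for the fractional part of the claim of party $i$ in election $t$. The \emph{size} of the election is $\sum_i\min\{v_i^t,1-v_i^t\}$. If all $v^t_i$ are at most $1/2$, this is the number of seats left to distribute. If they are spread evenly over $[0,1]$, it is about $n/4$. An instance is \emph{$W$-large} if each of its elections has size at least $W$. All our positive results concern an oblivious adversary and methods that know $T$ and $W$.

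\paragraph{Almost global quota.}
Our main result (Theorem~\ref{thm:main}) is an online method for $W$-large instances that satisfies local quota, exact house sizes, and exact ex-ante proportionality. With high probability, all parties at all times deviate from their cumulative claims by at most
\[
1+\varepsilon,\qquad\text{where}\quad \varepsilon=O\big(\log^2(nT)/\sqrt W\big).
\]
Moreover, at any given time a given party meets global quota exactly with probability at least $1-\varepsilon$. No bound below one holds for all $W$-large instances, even offline. Thus online lotteries asymptotically match the offline guarantee once $W$ grows faster than $\log^4(nT)$. This allows, for example, $\exp(W^{1/5})$ parties and as many elections. To our knowledge, the best earlier guarantee on these instances is the general $O(\log^{1/3}(nT))$ bound that follows from~\cite{Lei}.

\paragraph{Granular votes.}
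If all claims are multiples of $1/q$ and $W\ge C_0q^2\log^3(nT)$ for a suitable constant $C_0$, the deviation is at most one with high probability (Theorem~\ref{thm:grid}). Global quota can then fail only at moments when a party's cumulative claim is exactly an integer.

\paragraph{Lower bounds.}
The rate $1/\sqrt W$ is the right one. For $\log T\le W$ and $n=O(W)$, an oblivious adversary can force deviation $1+\Omega(\sqrt{\log T/W})$ on $W$-large instances, even against methods that are not ex-ante proportional (Theorem~\ref{thm:lower}). Deterministic methods can be forced to deviate by $\Omega(n/W)$, and so can lotteries if no failure probability is allowed (Proposition~\ref{prop:det}).

\paragraph{The technique.}
Rounding each party independently gives global quota but the wrong house sizes. We repair an election by moving seats between it and later elections, which hands its error on to the future. The obstacle is that the available moves and the errors they must absorb come from the same random choices. The resulting correlations are small in each election, but there is no evident bound on their effect over a long horizon. We therefore let the method disclose its own random choices to itself in many very weak steps, and we repair the conditional expectation after each step. Each small repair uses a network that is already known and absorbs an error that is fresh, so the repairs add up to a martingale. All of them can be computed from past votes alone.

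\paragraph{Consequences in online dependent rounding.}
In Section~\ref{sec:consequences} we apply the main result to the multi-stage covering problem of~\cite{CCGV}. Under the corresponding size assumption, we round any number of resource types with exact capacities and exact expected cost, and the factor $(n-1)/2$ in the covering violation becomes $1+\varepsilon$.

\subsection{Further Related Work}

G\"olz, Peters, and Procaccia~\cite{GPP} developed offline cumulative rounding and gave a four-party example in which it cannot be done online. Naor, Srinivasan, and Wajc~\cite{NSW} round a single sequence online with exact marginals and with all prefix sums rounded up or down. Our independent draft is their two-state rounding process, written in terms of resets and run on slightly shifted marginals.

The carpool problem of Fagin and Williams~\cite{FW} is the case of one seat shared equally among the participants. Ajtai et al.~\cite{AANRSW} reduced it to orienting edges by rounding one binary digit at a time, and we use that reduction in Lemma~\ref{lem:granular}. Against an oblivious adversary, online vector balancing gives deviation $O(\sqrt{\log T})$ for edges~\cite{KRR,AdenAli}, improving on~\cite{ALS}. Bansal, Prabhu, Singla, and Sundaram~\cite{BPSS} determined the deterministic rate, and Lei~\cite{Lei} proved the optimal oblivious bound $O((\log T)^{1/3})$. These results determine orders of growth and do not improve with the size of the elections. We use them only at the scale of a small fraction of a seat.

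Nearly lossless online rounding of matchings with small fractional values is central to online edge coloring~\cite{CPW,BSVW}. Those schemes may leave vertices unmatched and lose a factor $1-o(1)$ in the marginals. Here such a loss would accumulate over time, and no seat may stay empty.

Disclosing a random object gradually is Eldan's stochastic localization~\cite{Eldan}; we use its interpretation through noisy observations~\cite{EM}. We do not know of an earlier use of it to construct an online rounding.

\section{Instances, Axioms, and Tools}\label{sec:prelims}

An \emph{instance} with $n$ parties and $T$ elections is a sequence of vote vectors $v^1,\dots,v^T\in[0,1]^n$ whose sums $H^t=\sum_iv^t_i$ are integers. As in~\cite{CCGV}, the integer parts of the claims have already been handed out; we allow the value $1$ for convenience. An \emph{allocation} for election $t$ is a vector $a^t\in\{0,1\}^n$ with $\sum_ia_i^t=H^t$ and with $a^t_i=v^t_i$ whenever $v^t_i\in\{0,1\}$. Local quota and the house size are thus part of the definition. We write $V^t_i=\sum_{s\le t}v_i^s$ and $A^t_i=\sum_{s\le t}a^s_i$.

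An \emph{online method} chooses the allocation $a^t$ from $v^1,\dots,v^t$ and its private randomness. It may keep hidden state. The instance does not depend on this randomness. The method is \emph{ex-ante proportional} on an instance if $\EE a^t_i=v^t_i$ for all $i$ and $t$. Party $i$ meets \emph{global quota} at time $t$ if $A^t_i\in\{\lfloor V^t_i\rfloor,\lceil V^t_i\rceil\}$. The \emph{deviation} is $\max_{i,t}|A^t_i-V^t_i|$. An instance is \emph{$W$-large} if $\sum_i\min\{v_i^t,1-v_i^t\}\ge W$ for all $t$, and \emph{$q$-granular} if all votes are multiples of $1/q$.

For integers $W\ge1$ and $q\ge2$, a single election in which $qW$ parties have vote $1/q$ is $W$-large and forces deviation $1-1/q$. So one is the right benchmark, also offline.

We use three known results.

\begin{fact}[Dependent rounding~\cite{Srinivasan}]\label{fact:round}
If $x\in\RR^m$ has an integer sum, there is a random vector $X$ with the same sum such that $X_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$, $\EE X=x$, and $\EE\exp(\sum_ec_e(X_e-x_e))\le\exp(\sum_ec_e^2/4)$ for all $c\in\RR^m$.
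\end{fact}

Srinivasan proves that the probability that a set of coordinates is all rounded up, or all rounded down, is at most what it would be under independence. With Hoeffding's lemma, this gives the last bound with $1/8$ in place of $1/4$ when all $c_e$ have the same sign. The general case follows by the Cauchy--Schwarz inequality.

\begin{fact}[{Online vector balancing~\cite[Theorem 1 and Lemma 11]{KRR}}]\label{fact:krr}
There is a randomized online algorithm that assigns signs to any fixed sequence of vectors of Euclidean norm at most one, such that every coordinate $Z$ of every signed prefix sum satisfies $\PP[|Z|\ge x]\le2\exp(-x^2/100)$.
\end{fact}

\begin{fact}[Freedman's inequality~\cite{Freedman}]\label{fact:freedman}
Let $S$ be a finite sum of martingale differences, each at most $b$ in absolute value, whose conditional variances always sum to at most $\nu$. Then $\PP[|S|\ge x]\le2\exp(-x^2/(2\nu+2bx/3))$.
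\end{fact}

\section{Randomized Methods and Almost Global Quota}\label{sec:upper}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n,T\in\NN$, $N\ge\max\{nT,3\}$, and $W\ge1$, and put $\varepsilon=C\ln^2N/\sqrt W$. There is an online method, depending on these parameters, that on every $W$-large instance is ex-ante proportional and satisfies the following.
\begin{enumerate}[label=\normalfont(\roman*)]
\item With probability at least $1-1/N$, the deviation is at most $1+\varepsilon$.
\item For all $i$ and $t$, party $i$ meets global quota at time $t$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

On the event in (i), global quota holds for every pair $(i,t)$ such that $V^t_i$ is farther than $\varepsilon$ from an integer. We derive Theorem~\ref{thm:main} from a sharper statement about granular votes.

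\begin{theorem}\label{thm:grid}
There is an absolute constant $C_0$ with the following property. Let $n,T\in\NN$, $N\ge\max\{nT,3\}$, let $q\ge2$ be an integer, and let $W\ge C_0q^2\ln^3N$. There is an online method, depending on these parameters, that on every $q$-granular $W$-large instance is ex-ante proportional and satisfies the following.
\begin{enumerate}[label=\normalfont(\roman*)]
\item With probability at least $1-1/N$, the deviation is at most $1$.
\item For all $i$, $t$, and $m\in\ZZ$, we have $\PP[A^t_i\ne m]\le|V^t_i-m|+3/q$.
\end{enumerate}
\end{theorem}

The link between the two theorems is the digit-by-digit reduction of~\cite{AANRSW}, stopped at scale $1/q$. We write $\ell=\ln N$ throughout.

\begin{lemma}\label{lem:granular}
Let $q\ge1$ be a power of two. A randomized online procedure turns any instance $(v^t)$ into a $q$-granular instance $(u^t)$ with the same house sizes and with $\EE u^t=v^t$. If $q\ge2$, the size of each election drops by at most $2$. With probability at least $1-1/(2N)$, all cumulative votes change by at most $C_1\sqrt\ell/q$, where $C_1$ is an absolute constant.
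\end{lemma}

The rest of this section constructs the method of Theorem~\ref{thm:grid} and then proves both theorems. The proofs of all lemmas are in Appendix~\ref{app:upper}. Fix a $q$-granular $W$-large instance with $W\ge C_0q^2\ell^3$, and set
\[
p=\frac1{2q},\qquad \rho=\frac p4,\qquad L=\lceil250\,q\ell\rceil .
\]
Since $W\le n\le N$, we have $q\le N$, and taking $C_0$ large makes $N$ as large as we need. Constants hidden in $O(\cdot)$ do not depend on $C_0$.

\paragraph{The draft.}
Before any votes are seen, we draw an independent \emph{seed} for each party $i$ and each index $j\in\{0,\dots,T\}$. It has three independent parts: fair bits $c_j,\beta_j\in\{0,1\}$ and a uniform number $U_j\in[0,1)$. We describe one party and omit $i$ from the notation.

Let $t_1<\dots<t_J$ be the elections in which the party's vote lies strictly between $0$ and $1$. Put $f_0=0$. For $j\ge1$, let $f_j$ be the fractional part of $V^{t_j}$ if this is nonzero, and let $f_j=c_j$ otherwise. So at an integer, the coin $c_j$ decides whether we regard $V^{t_j}$ as the lower or the upper end of a unit interval. The difference $f_j-f_{j-1}$ is either $v^{t_j}$ or $v^{t_j}-1$. We call $j$ an \emph{up-step} in the first case and a \emph{down-step} in the second. Define
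\[
g_j=f_j\quad\text{if }f_j\in\{0,1\},\qquad\qquad g_j=\frac{f_j-\rho}{1-2\rho}\quad\text{otherwise.}
\]
This small shift will offset the average effect of the repairs. On the grid $\{0,1/q,\dots,1\}$, the map $f\mapsto g$ increases by at least $1/(2q)$ from each point to the next. Hence $g_j-g_{j-1}$ has the same sign as $f_j-f_{j-1}$, and
\begin{equation}\label{eq:gap}
|g_j-g_{j-1}|\ \ge\ \tfrac12\min\{v^{t_j},1-v^{t_j}\}\ \ge\ \tfrac1{2q}.
\end{equation}

Now define bits $b_0=0,b_1,\dots,b_J$. An up-step $j$ is a \emph{reset} if $U_j<(g_j-g_{j-1})/(1-g_{j-1})$, and then $b_j=1$. A down-step $j$ is a reset if $U_j\ge g_j/g_{j-1}$, and then $b_j=0$. If $j$ is not a reset, then $b_j=b_{j-1}$. The \emph{draft} gives the party a total of
\begin{equation}\label{eq:draft}
\hat A^t=V^t-f_j+b_j
\end{equation}
seats up to election $t$, where $j$ is the last index with $t_j\le t$, or $j=0$ if there is none. Let $\hat a^t=\hat A^t-\hat A^{t-1}$. The draft misses the house size by $h(t)=\sum_i\hat a_i^t-H^t$.

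\paragraph{Runs and flips.}
A \emph{run} is a maximal interval of $\{1,\dots,J\}$ on which $b$ is constant. A run with first index $j$ \emph{opens} at election $t_j$. It \emph{closes} at the election where the next run opens, or at $\infty$ if it is the last run. Its \emph{sign} is $\sigma=1-2b_j$. To \emph{flip} a run is to complement $b$ on it. By~\eqref{eq:draft}, this adds $\sigma$ seats at the opening election and takes them back at the closing election.

Adjacent runs must not both be flipped, so we thin them out. Consider a run with first index $j$, and let $j^-$ be the first index of the preceding run, with $j^-=0$ if $j=1$. The run is \emph{marked} if $\beta_j=1$ and $\beta_{j^-}=0$. It is \emph{usable} if it is marked and, in addition, either $j\le L+1$ or the indices $j-L,\dots,j-1$ contain resets in both directions.

A \emph{slot} is a pair $e=(i,j)$ with $1\le j\le J$, where $J$ is that of party $i$. There are at most $N$ slots. The \emph{window} of $e$ consists of the seeds of party $i$ whose indices are within $L+1$ of $j$. Let $s(e)=t_j$, and let $\chi_e$ indicate that a usable run has first index $j$. If $\chi_e=1$, we identify $e$ with this run and let $\sigma_e$ be its sign; otherwise $\sigma_e=0$. Let $z(e)$ be the closing election if $\chi_e=1$ and the run has at most $L$ indices, and let $z(e)=\infty$ otherwise. For numbers $x=(x_e)$ on the slots, put
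\[
\dv x(t)=\sum_e\chi_ex_e\big(\one[s(e)=t]-\one[z(e)=t]\big),
\]
and let $\dv_ix(t)$ be the part of this sum that belongs to party $i$. It has at most two nonzero terms.

The seeds are \emph{regular} if, for every party, any $L$ consecutive indices in $\{1,\dots,J\}$ contain resets in both directions. In that case all marked runs are usable and $z(e)$ is their true closing election. The seeds are \emph{good} if they are regular and at least $W/16$ usable runs open at every election.

\begin{lemma}\label{lem:runs}
The draft has the following properties.
\begin{enumerate}[label=\normalfont(\alph*)]
\item After flipping any set of marked runs, each party gets $0$ or $1$ seats in each election, gets exactly $v^t_i$ seats if $v^t_i\in\{0,1\}$, and deviates from $V^t_i$ by at most $1$ at all times.
\item The totals $\hat A^t_i$ depend only on the numbers $U_j$, and $\PP[\hat A^t_i\ne m]\le|V^t_i-m|+\rho$ for all $m\in\ZZ$.
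\item The variables $\chi_e$, $\sigma_e$, and $z(e)$ depend only on the window of $e$.
\item The seeds are good with probability at least $1-N^{-50}$.
\item Let $r^0_e=1$ and $y^0_e=p\sigma_e$. Then $\EE\dv r^0(t)\ge-N^{-50}$ and $\big|\EE[\hat a^t_i+\dv_iy^0(t)]-v^t_i\big|\le N^{-50}$.
\end{enumerate}
\end{lemma}

The next lemma says that the errors of the draft travel along runs, and therefore along the same connections that flips can use. We will apply it to conditional laws of the seeds.

\begin{lemma}\label{lem:variance}
Let the variables $c_j$ and $U_j$ of all parties be independent, with arbitrary distributions. Let $\theta_1,\dots,\theta_T\in[0,1]$ and $\theta_\infty=0$. Then
\[
\Var\Big(\sum_t\theta_th(t)\Big)\le O(\ell)\cdot\EE\sum_{\textup{all runs}}(\theta_{\textup{open}}-\theta_{\textup{close}})^2+N^{-2}.
\]
\end{lemma}

\paragraph{Passing errors forward.}
A \emph{network} assigns a weight $\mu(s,t)\ge0$ to each pair with $s\in[T]$ and $t\in\{s+1,\dots,T\}\cup\{\infty\}$. Write $\out(s)=\sum_t\mu(s,t)$ and $\inn(t)=\sum_s\mu(s,t)$. Suppose that election $t$ has an error $d(t)$, and that it spreads this error, together with everything it has received, over its outgoing arcs in proportion to their weights. The amount $\kappa(t)$ sent per unit of weight solves
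\begin{equation}\label{eq:system}
\out(t)\,\kappa(t)-\sum_{s<t}\mu(s,t)\,\kappa(s)=d(t),\qquad t\in[T].
\end{equation}
This triangular system can be solved in the order of the elections. If the network is nearly balanced, an energy identity controls the solution for any horizon.

\begin{lemma}\label{lem:transport}
Suppose that $\out(t)\ge K\ge1$ for all $t$, and that $\sum_{t\in[T]}\max\{\inn(t)-\out(t),0\}\le1$. For each $t^*\in[T]$ there are numbers $\theta_1,\dots,\theta_T\in[0,1]$ and $\theta_\infty=0$, depending only on $\mu$ and $t^*$, such that for every $d$ the solution of~\eqref{eq:system} satisfies
\[
\kappa(t^*)=\sum_t\theta_t\,d(t),\qquad\text{and}\qquad\sum_{s,t}\mu(s,t)(\theta_s-\theta_t)^2\le\frac3K .
\]
\end{lemma}

\paragraph{Weights from gradual disclosure.}
By Lemma~\ref{lem:runs}(e), the usable runs form a balanced network on average, and flipping each with probability $p$ gives the right house sizes on average. The central step is to make both statements true for the seeds that were actually drawn, by adjusting the weights slightly.

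\begin{lemma}\label{lem:weights}
A randomized online procedure assigns numbers $r_e$ and $y_e$ to each slot $e$ at election $s(e)$, so that on an event $\calS$ of probability at least $1-N^{-20}$:
\begin{enumerate}[label=\normalfont(\alph*)]
\item the seeds are good;
\item every slot is \emph{in range}, that is, $|r_e-1|\le1/2$ and $|y_e-p\sigma_e|\le p/4$;
\item $\dv r(t)\ge-N^{-20}$ and $|h(t)+\dv y(t)|\le N^{-20}$ for all $t$.
\end{enumerate}
Moreover, $\big|\EE[\one_\calS\,(\hat a^t_i+\dv_iy(t))]-v^t_i\big|\le N^{-20}$ for all $i$ and $t$.
\end{lemma}

We describe the procedure here and analyze it in Appendix~\ref{app:weights}. Put
\[
B=\lceil100\log_2N\rceil,\qquad\gamma=N^{-10},\qquad M=\lceil200\,\ell/\gamma^2\rceil.
\]
The \emph{early bits} are the coins $c_j$ and the first $B$ binary digits of each $U_j$. The \emph{late bits} are the $\beta_j$. There are at most $N^2$ such bits in all, and we encode them as $\pm1$. A \emph{report} on a bit $x$ is a value $\xi\in\{\pm1\}$ that equals $x$ with probability $(1+\gamma)/2$, using independent noise. In each of the rounds $k=0,\dots,M-1$ we draw a report on every early bit. In each of the rounds $k=M,\dots,2M-1$ we draw a report on every late bit. All of this happens before the first election.

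Let $\calF_k$ be generated by the reports of the rounds before $k$. Write $\PP_k$, $\EE_k$, and $\Var_k$ for conditioning on $\calF_k$, and put $\Delta_kG=\EE_{k+1}G-\EE_kG$. Under $\PP_k$, all parts of all seeds are still independent. For a slot $e$, define
\[
\Lambda^k_e=\prod_x\frac{1+\gamma\,\xi_x\,\EE_kx}{1+\gamma\,\xi_x\,x},
\]
where $x$ ranges over the bits in the window of $e$ that are reported in round $k$, and $\xi_x$ is that report. By Bayes' rule, $\Lambda^k_e$ is the density of $\PP_k$ with respect to $\PP_{k+1}$ on this window.

Starting from $r^0$ and $y^0$, we define $r^k_e$ and $y^k_e$ as functions of the window of $e$ and of $\calF_k$. Let $\tilde r^k_e=r^k_e$ if the pair $(r^k_e,y^k_e)$ is in range, and $\tilde r^k_e=0$ otherwise. Consider the network
\[
\mu_k(s,t)=\sum_{e:\,s(e)=s}\EE_k\big[\chi_e\,\tilde r^k_e\,\one[z(e)=t]\big].
\]
Let $\kappa^r_k$ and $\kappa^y_k$ solve~\eqref{eq:system} on this network with the right-hand sides
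\[
d^r_k(t)=-\Delta_k\big[\dv r^k(t)\big]\qquad\text{and}\qquad d^y_k(t)=-\Delta_k\big[h(t)+\dv y^k(t)\big],
\]
where we set $\kappa(t)=0$ if $\out(t)=0$. Then update
\begin{equation}\label{eq:update}
r^{k+1}_e=r^k_e+\kappa^r_k(s(e))\,\Lambda^k_e\,\tilde r^k_e,\qquad\qquad y^{k+1}_e=y^k_e+\kappa^y_k(s(e))\,\Lambda^k_e\,\tilde r^k_e .
\end{equation}
The output is $r=r^{2M}$ and $y=y^{2M}$, evaluated at the true seeds.

The factor $\Lambda^k_e$ has two uses. It makes the correction act through the old network $\mu_k$, so that the correction is exactly linear in the new information. It also makes the weights of $e$ martingales for an observer who knows the window of $e$.

\paragraph{The final lottery.}
Each usable run $e$ receives a value $X_e\in\{0,\sigma_e\}$ when it opens, and it is flipped if $X_e\ne0$. At election $t$, let $O_t$ and $I_t$ be the sets of usable runs that open and close there. If $O_t$ is empty or contains a slot that is out of range, we \emph{give up}. Otherwise we define $\lambda_t$ by
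\begin{equation}\label{eq:lambda}
\sum_{e\in O_t}(y_e+r_e\lambda_t)=\sum_{e\in I_t}X_e-h(t),
\end{equation}
and we give up if $|\lambda_t|>p/4$. If we continue, each number $x_e=y_e+r_e\lambda_t$ satisfies $|x_e-p\sigma_e|<p$, so $0<\sigma_ex_e<2p<1$. By~\eqref{eq:lambda}, their sum is an integer. We round them to $(X_e)_{e\in O_t}$ by Fact~\ref{fact:round} with fresh randomness, and output the draft as modified by the flips. Equation~\eqref{eq:lambda} says that the house size is exactly $H^t$. By Lemma~\ref{lem:runs}(a), the outputs are allocations with deviation at most $1$ for as long as we do not give up.

\begin{lemma}\label{lem:final}
The final lottery gives up with probability at most $N^{-19}$. For all $i$ and $t$, the probability that it completes election $t$ and gives a seat to party $i$ there is within $N^{-17}$ of $v^t_i$.
\end{lemma}

It remains to continue after giving up, in a way that makes the marginals exact.

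\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Run the final lottery, but with an independent probability $1/(2N)$ give up at the very start. Let $\delta_t>0$ be the probability of having given up at or before election $t$. Let $\alpha^t_i$ be the probability of completing election $t$ with a seat for party $i$. We claim that
\begin{equation}\label{eq:onesided}
\alpha^t_i\le v^t_i\qquad\text{and}\qquad1-\delta_t-\alpha^t_i\le1-v^t_i.
\end{equation}
This is clear if $v^t_i\in\{0,1\}$. Otherwise both $v^t_i$ and $1-v^t_i$ are at least $1/q\ge1/N$. The claim then follows from Lemma~\ref{lem:final}, because $(1-\frac1{2N})(x+N^{-17})\le x$ for all $x\ge1/N$.

By~\eqref{eq:onesided}, the numbers $(v^t_i-\alpha^t_i)/\delta_t$ lie in $[0,1]$. They sum to $H^t$, since $\sum_i\alpha^t_i=(1-\delta_t)H^t$. They equal $v^t_i$ when $v^t_i\in\{0,1\}$, and they depend only on $v^1,\dots,v^t$. Once we have given up, we allocate each election $t$ by rounding these numbers with Fact~\ref{fact:round}. The result is an online method with $\EE a^t_i=v^t_i$.

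We give up with probability at most $1/(2N)+N^{-19}\le1/N$, which proves (i). For (ii), the event $A^t_i\ne m$ requires that $\hat A^t_i\ne m$, or that the current run of party $i$ is flipped, or that we give up. These have probabilities at most $|V^t_i-m|+\rho$, $2p$, and $1/N$, and $\rho+2p+1/N\le3/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $W-2<4C_0\ln^3(2N)$. Lemma~\ref{lem:granular} with $q=1$ is an ex-ante proportional method with deviation at most $C_1\sqrt\ell$, except with probability $1/(2N)$. For large $C$ we have $\varepsilon\ge\max\{1,C_1\sqrt\ell\}$, so both claims hold.

Otherwise let $q\ge2$ be the largest power of two with $C_0q^2\ln^3(2N)\le W-2$. Then $1/q=O(\ell^{3/2}/\sqrt W)$. Apply Lemma~\ref{lem:granular}, and feed its output to the method of Theorem~\ref{thm:grid} with parameters $2N$ and $W-2$ and with independent randomness. Conditional on $(u^t)$, that method faces a fixed instance, so $\EE a^t=\EE u^t=v^t$. With probability at least $1-1/N$, the deviation is at most $1+\varepsilon_1$, where $\varepsilon_1=C_1\sqrt\ell/q=O(\ell^2/\sqrt W)$. This proves (i).

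For (ii), let $m$ be an integer nearest to $V^t_i$. If $|V^t_i-m|>\varepsilon_1$, then global quota follows from deviation at most $1+\varepsilon_1$, so it fails with probability at most $1/N$. Otherwise Theorem~\ref{thm:grid}(ii) gives $\PP[A^t_i\ne m]\le2\varepsilon_1+3/q+1/(2N)$. Since $W\le N$, both bounds are at most $\varepsilon$ for large $C$.
\end{proof}

\section{Lower Bounds for Large Elections}\label{sec:lower}

The excess over one in Theorem~\ref{thm:main} cannot be removed, and its dependence on $W$ is optimal up to the logarithmic factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $W\ge32$ and $1\le\ln T\le W$. For some $n\le16W$, every online method has a $W$-large instance with $n$ parties and $T$ elections on which, with probability at least $1-\exp(-c\sqrt T)$, the deviation is at least
\[
1+\frac1{32}\sqrt{\frac{\ln T}W}.
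\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The adversary makes all cumulative votes half-integers, so that half of the parties are ahead and half are behind. It then gives votes slightly below $1/2$ to a random half of the parties. Now and then this sample contains too few parties that are behind, and a seat must go to one that is ahead. The instances are $q$-granular with $q=\Theta(\sqrt{W/\ln T})$. Hence the quadratic dependence on $q$ in Theorem~\ref{thm:grid} is also necessary.

Large elections alone do not give a small deviation: randomization and a positive failure probability are both needed. This follows from the potential argument of~\cite{AANRSW}, applied to groups of parties.

\begin{proposition}\label{prop:det}
Let $W$ and $\alpha$ be positive integers, $n=8\alpha W$, and $T=16\alpha^3$. Every online method has a $2$-granular $W$-large instance on which its deviation is at least $\alpha$ with positive probability.
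\end{proposition}

For example, take $\alpha=W$ with $W$ large. On this class of instances, every deterministic method has worst-case deviation at least $\sqrt{n/8}$, while the lottery of Theorem~\ref{thm:grid} has deviation at most $1$ with high probability.

\section{Consequences in Online Dependent Rounding}\label{sec:consequences}

Theorem~\ref{thm:main} is an online dependent rounding scheme. It preserves all marginals and the sum in each step exactly, and it keeps every prefix sum of every coordinate within $1+\varepsilon$. We illustrate this with the multi-stage covering problem of~\cite[Section 5]{CCGV}.

There is a $d$-uniform hypergraph with vertex set $R$, and there are $n$ types of resources. A fractional solution places $y^\star(u,i,t)$ units of resource $i$ on vertex $u$ in stage $t$. As in~\cite{CCGV}, we assume that it fills the integer capacity of each vertex in each stage exactly. For every hyperedge, resource $i$, and stage $t$, the total placed on the hyperedge so far must meet a demand $D(i,t)$. The solution is fixed in advance, revealed one stage at a time, and must be rounded online.

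\begin{corollary}\label{cor:cover}
Suppose that, for each vertex $u$, the fractional parts of $y^\star(u,\cdot,\cdot)$ form a $W$-large instance. Let $N\ge\max\{nT,3\}$ and $\varepsilon=C\ln^2N/\sqrt W$. Given $T$, $N$, and $W$, the solution can be rounded online so that all capacities are met exactly and every linear cost is preserved in expectation. With probability at least $1-|R|/N$, no demand is missed by more than $d(1+\varepsilon)$. If the demands are integers and $d\varepsilon<1$, this bound improves to $d$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} at each vertex, take a union bound, and add the deviations of the $d$ vertices of a hyperedge. With integer demands the shortfall is an integer, and it is smaller than $d+1$.
\end{proof}

For comparison, \cite{CCGV} obtain a violation of $d(n-1)/2$ without a size assumption, and their guarantee on the cost is for $n=3$.

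\section{Concluding Remarks}

When the votes are fixed in advance and every election has a sufficiently large polylogarithmic size, an online lottery can combine local quota and ex-ante proportionality with a cumulative guarantee that is asymptotically the offline one. The remaining excess is $1/\sqrt W$ up to logarithmic factors.

Several questions stay open. The first is to close the gap between $\log^2(nT)$ and $\sqrt{\log T}$. The second is computational: our method is defined through conditional expectations, and we make no claim about its running time. The third concerns elections with a single seat and many small parties. They have size one, so our results give nothing new for them, and our repairs need many seats in each election. We do not know whether deviation $1+o(1)$ is possible there when all votes are polylogarithmically small.

\appendix
\section*{Appendix}

\section{Proofs Deferred from Section~\ref{sec:upper}}\label{app:upper}

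\subsection{Proof of Lemma~\ref{lem:granular}}

Let $m_0=\log_2q+\lceil\log_2N\rceil$. First round each $v^t$ to multiples of $2^{-m_0}$ by applying Fact~\ref{fact:round} to $2^{m_0}v^t$. Each entry changes by at most $1/(qN)$. So each cumulative vote, and the size of each election, changes by at most $1/q$.

Then treat the levels $m=m_0,m_0-1,\dots,\log_2q+1$ in turn. At level $m$, all entries are multiples of $2^{-m}$. The number of odd multiples in an election is even, because the sum is an integer. Pair them so that at most one pair has its members on different sides of $1/2$. For each pair $\{i,i'\}$, feed $(\one_i-\one_{i'})/\sqrt2$ to a copy of the algorithm of Fact~\ref{fact:krr} that serves this level in all elections. Multiply all signs of that copy by one independent fair sign, and add $2^{-m}(\one_i-\one_{i'})$, with the resulting sign, to the vote vector.

The entries become multiples of $2^{-m+1}$ and stay in $[0,1]$. Their sum is preserved, and entries in $\{0,1\}$ never change. The input of a level depends only on the randomness of finer levels. Conditional on that randomness, the signs have mean zero and Fact~\ref{fact:krr} applies. In particular, $\EE u^t=v^t$.

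Take a union bound over at most $N$ levels and at most $N$ pairs $(i,t)$. With probability at least $1-1/(2N)$, each level $m$ changes each cumulative vote by $O(2^{-m}\sqrt\ell)$. These bounds sum to $O(\sqrt\ell/q)$.

If $q\ge2$, then $m\ge2$, so an odd multiple of $2^{-m}$ neither equals nor crosses $1/2$. Only the one mixed pair can change the size, and it does so by at most $2\cdot2^{-m}$. The total change in size is at most $3/q\le2$.\qed

\subsection{Proof of Lemma~\ref{lem:runs}}

Given the coins, the resets are independent, and induction on $j$ gives
\begin{equation}\label{eq:marg}
\PP[b_j=1\mid\text{coins}]=g_j,\qquad\PP[b_j\ne b_{j-1}\mid\text{coins}]=|g_j-g_{j-1}|.
\end{equation}

(a) Let $b'$ be the sequence after the flips, with $b'_0=0$. By~\eqref{eq:draft}, the deviation is $|b'_j-f_j|\le1$, and the party gets exactly its vote in all elections other than $t_1,\dots,t_J$. In election $t_j$ it gets $b'_j-b'_{j-1}$ seats at an up-step and $1+b'_j-b'_{j-1}$ seats at a down-step. So we need that $b'$ never falls at an up-step and never rises at a down-step. This holds for $b$ by construction. Adjacent runs are never both marked, so $b'_j-b'_{j-1}\in\{0,b_j-b_{j-1}\}$ for $j\ge2$. Index $1$ is an up-step and $b'_0=0$, so either value of $b'_1$ is allowed.

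(b) If $V^{t_j}$ is an integer, then $j$ is surely a reset and $b_j=f_j$. Thus $\hat A^{t_j}=V^{t_j}$ for either value of $c_j$. At the next index the cumulative vote is not an integer, and for either value of $c_j$ we have $b_{j+1}=1$ exactly when $U_{j+1}<g_{j+1}$. No other step involves a coin. This proves the first claim. The second follows from~\eqref{eq:marg}, since $|f_j-g_j|\le\rho$.

(c) Whether an index $m$ is a reset, and in which direction, depends only on $U_m$, $c_m$, and $c_{m-1}$. If $j\le L+1$, the window contains all earlier seeds. Otherwise, the window determines whether $j-L,\dots,j-1$ contain resets in both directions. If they do not, then $\chi_e=0$. If they do, then the window determines $b$ from the first of these resets up to index $j+L$, and $b$ changes at least once after that reset and before $j$. So the window determines whether a run starts at $j$, its sign, the index $j^-$, whether the run has at most $L$ indices, and in that case where it closes.

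(d) Fix the coins and $L$ consecutive indices. By~\eqref{eq:gap}, the increases and decreases of $g$ over these indices sum to at least $L/(2q)$. The two totals differ by at most $1$, so each is at least $L/(4q)-1/2$. Index $j$ is a reset with probability at least $|g_j-g_{j-1}|$. A union bound shows that the seeds are irregular with probability at most $2N\exp(1/2-L/(4q))\le N^{-60}$.

Given everything except the bits $\beta_j$, each run is marked with probability $1/4$. By~\eqref{eq:gap} and~\eqref{eq:marg}, party $i$ opens a marked run at election $t$ with probability at least $\min\{v^t_i,1-v^t_i\}/8$. The parties are independent. By Chernoff's bound, fewer than $W/16$ marked runs open at $t$ with probability at most $e^{-W/64}\le N^{-60}$. Now take a union bound over $t$.

(e) In the definition of $\dv$, replace usable runs by marked runs and $z(e)$ by the true closing election. This changes nothing for regular seeds, so it changes each expectation by less than $N^{-50}$. We show that both statements then hold with no error.

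A run of a party closes only where another of its runs opens, and each is marked with probability $1/4$. Hence the expected divergence of $r^0$ is nonnegative.

For the second statement, sum $\hat a^s_i+\dv_iy^0(s)$ over $s\le t$, and let $j$ be as in~\eqref{eq:draft}. If $j=0$, the sum is $V^t_i$. Otherwise it is $\hat A^t_i$, plus $p(1-2b_j)$ if the current run is marked. Given the coins, its expectation is
\[
V^t_i-f_j+g_j+\rho(1-2g_j).
\]
If $f_j\notin\{0,1\}$, this equals $V^t_i$ by the definition of $g_j$. Otherwise it equals $V^t_i+\rho(1-2c_j)$, whose average is $V^t_i$. Taking differences in $t$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:variance}}

By Lemma~\ref{lem:runs}(b), $h$ does not depend on the coins. So it suffices to prove the bound for fixed coins and then average. The parties are independent, and we first consider one of them.

Write $\vartheta_j=\theta_{t_j}$ and $\vartheta_{J+1}=0$. Up to a constant, the party contributes
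\[
F=\sum_{j=1}^J\vartheta_j(b_j-b_{j-1})=\sum_{j=1}^Jb_j(\vartheta_j-\vartheta_{j+1})
\]
to $\sum_t\theta_th(t)$. The resets are independent events. Let $\pi_j$ be the probability of a reset at $j$, and let $o_j\in\{0,1\}$ be the value it would assign. Let $\nu(j)$ be the first reset after $j$, and let $\nu'(j)$ be the first reset after $j$ in the direction opposite to that of $j$. Each is $J+1$ if there is no such reset.

Changing whether $j$ is a reset has no effect if $b_{j-1}=o_j$. Otherwise it complements $b$ on $[j,\nu(j))$, which changes $F$ by $\pm(\vartheta_j-\vartheta_{\nu(j)})$. The Efron--Stein inequality gives
\[
\Var F\le\sum_j\pi_j(1-\pi_j)\,\EE\big[\one[b_{j-1}\ne o_j]\,(\vartheta_j-\vartheta_{\nu(j)})^2\big].
\]
We use $(\vartheta_j-\vartheta_\nu)^2\le2(\vartheta_j-\vartheta_{\nu'})^2+2(\vartheta_\nu-\vartheta_{\nu'})^2$. The variables $b_{j-1}$, $\nu(j)$, and $\nu'(j)$ are independent of the reset at $j$. Hence $\Var F\le2\EE S_1+2\EE S_2$, where
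\begin{align*}
S_1&=\sum_j\one[j\text{ is a reset},\ b_{j-1}\ne o_j]\,(\vartheta_j-\vartheta_{\nu'(j)})^2,\\
S_2&=\sum_j\pi_j\,\one[j\text{ is not a reset},\ b_{j-1}\ne o_j]\,(\vartheta_{\nu(j)}-\vartheta_{\nu'(j)})^2 .
\end{align*}

Let $S$ be the sum of $(\theta_{\text{open}}-\theta_{\text{close}})^2$ over the runs of the party. In a nonzero term of $S_1$, the interval $[j,\nu'(j))$ is a run, so $S_1\le S$. In a nonzero term of $S_2$ we have $\nu(j)<\nu'(j)$. Then $[\nu(j),\nu'(j))$ is a run, and $[j,\nu(j))$ contains no reset. So each run appears in $S_2$ with a coefficient that is at most the sum of the $\pi_j$ over a reset-free interval.

A fixed interval with $\sum\pi_j>10\ell$ is reset-free with probability at most $N^{-10}$. There are at most $T^2$ intervals, and $S_2\le T$ always. Therefore $\EE S_2\le10\ell\,\EE S+T^3N^{-10}$. Summing over the parties proves the lemma, since $2nT^3N^{-10}\le N^{-2}$.\qed

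\subsection{Proof of Lemma~\ref{lem:transport}}

Put $\theta_t=0$ for $t>t^*$ and $\theta_{t^*}=1/\out(t^*)$. For $s<t^*$, in decreasing order, put $\theta_s=\sum_t\mu(s,t)\theta_t/\out(s)$. Then $0\le\theta_s\le1/K$, and
\[
\out(s)\,\theta_s-\sum_t\mu(s,t)\,\theta_t=\one[s=t^*]\qquad\text{for all }s\in[T].
\]
Multiplying~\eqref{eq:system} by $\theta_t$ and summing gives $\sum_t\theta_td(t)=\kappa(t^*)$. Expanding the squares and using the same identity gives
\[
\sum_{s,t}\mu(s,t)(\theta_s-\theta_t)^2=2\theta_{t^*}+\sum_{t\in[T]}\big(\inn(t)-\out(t)\big)\theta_t^2\le\frac2K+\frac1{K^2}\le\frac3K.
\]
This is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

\paragraph{The procedure is online.}
The seeds, the reports, and the factors $\Lambda^k_e$ do not depend on the votes. Fix $t$. For slots with $s(e)\le t$, the variables $\chi_e$ and $\sigma_e$ and the events $\{z(e)=t'\}$ with $t'\le t$ are functions of the seeds that are determined by $v^1,\dots,v^t$. So is $h(t')$ for $t'\le t$. The outflow $\out(s)=\sum_{s(e)=s}\EE_k[\chi_e\tilde r^k_e]$ does not involve closing times. By induction on $k$, the first $t$ equations of each system, and hence the functions $r^k_e$ and $y^k_e$ with $s(e)\le t$, are determined by $v^1,\dots,v^t$.

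\paragraph{One round of reports.}
Consider a reported bit $x$ with $\bar x=\EE_kx$. Its report takes the value $\xi$ with probability $(1+\gamma\xi\bar x)/2$ given $\calF_k$, and with probability $(1+\gamma\xi x)/2$ given $x$. The posterior law of the bit is multiplied by the ratio of these two numbers, which is within $3\gamma$ of $1$. There are at most $N^2$ bits, so
\begin{equation}\label{eq:small}
\tfrac12\le\Lambda^k_e\le2\qquad\text{and}\qquad|\Delta_kG|\le4\gamma N^2\sup|G|
\end{equation}
for every function $G$ of the seeds and of $\calF_k$, where the supremum is over the seeds. If $G$ depends on the seeds only through the window of $e$, then
\begin{equation}\label{eq:undo}
\EE_{k+1}[\Lambda^k_e\,G]=\EE_kG.
\end{equation}

We also need the contraction
\begin{equation}\label{eq:contract}
\EE_k[(\Delta_kG)^2]\le\gamma^2\Var_kG.
\end{equation}
To prove it, let $\phi_x=(x-\bar x)/\sqrt{1-\bar x^2}$ for each reported bit. Since $\Delta_kx=\gamma\xi(1-\bar x^2)/(1+\gamma\xi\bar x)$, the variable $\EE_{k+1}\phi_x$ has mean zero and variance $\gamma^2(1-\bar x^2)/(1-\gamma^2\bar x^2)\le\gamma^2$. These variables are independent for different bits. Replace $G$ by its conditional expectation given $\calF_k$ and the reported bits. This leaves $\Delta_kG$ unchanged and does not increase the variance. Now expand $G$ in the orthonormal products $\prod_{x\in S}\phi_x$. The operator $\EE_{k+1}$ maps them to orthogonal variables of squared norm at most $\gamma^{2|S|}$, which proves~\eqref{eq:contract}.

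\paragraph{A stopping time.}
Let $\calB_k$ be the event that the seeds are not good or that some pair $(r^k_e,y^k_e)$ is out of range. Put $\eta=N^{-20}$. Let $\tau$ be the first $k<2M$ with $\PP_k[\calB_k]>\eta$, and let $\tau=2M$ if there is none. This is a stopping time for $(\calF_k)$. It is used only in the analysis. We claim that for all $k\le\tau$,
\begin{gather}
\EE_k\dv r^k(t)=\EE\dv r^0(t),\qquad\EE_k[h(t)+\dv y^k(t)]=\EE[h(t)+\dv y^0(t)],\label{eq:invariant}\\
0\le r^k_e\le2\quad\text{and}\quad|y^k_e|\le2p\qquad\text{for all values of the seeds.}\label{eq:bounded}
\end{gather}

These statements hold for $k=0$. Assume them for some $k<\tau$. In the network $\mu_k$ we have $\out(t)\ge(1-\eta)W/32\ge W/40$. Since $\tilde r^k=r^k$ outside $\calB_k$, Lemma~\ref{lem:runs}(e) gives
\[
\out(t)-\inn(t)=\EE_k\dv\tilde r^k(t)\ge-N^{-50}-4n\eta .
\]
So Lemma~\ref{lem:transport} applies to $\mu_k$ with $K=W/40$.

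The numbers $\kappa^r_k(t)$ are $\calF_{k+1}$-measurable. By~\eqref{eq:update}, \eqref{eq:undo}, and Lemma~\ref{lem:runs}(c),
\[
\EE_{k+1}\dv(r^{k+1}-r^k)(t)=\out(t)\,\kappa^r_k(t)-\sum_{s<t}\mu_k(s,t)\,\kappa^r_k(s)=-\Delta_k[\dv r^k(t)].
\]
This preserves the first identity in~\eqref{eq:invariant}, and the second is preserved in the same way.

By~\eqref{eq:bounded}, both $|\dv r^k(t)|$ and $|h(t)+\dv y^k(t)|$ are at most $5n$. Then~\eqref{eq:small} and Lemma~\ref{lem:transport} bound every $|\kappa^r_k(t)|$ and $|\kappa^y_k(t)|$ by $20\gamma N^3$. So each update in~\eqref{eq:update} has absolute value at most $N^{-6}$. A slot is updated only while it is in range, and $p\ge1/(2N)$. Hence~\eqref{eq:bounded} holds for $k+1$.

\paragraph{The variance of a correction.}
Fix $k<\tau$ and $t^*\in[T]$. Let $\theta$ be given by Lemma~\ref{lem:transport} for $\mu_k$, so that $\theta$ is $\calF_k$-measurable. Write $\nabla_e=\theta_{s(e)}-\theta_{z(e)}$. Then
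\[
\kappa^r_k(t^*)=-\Delta_k\sum_e\chi_er^k_e\nabla_e,\qquad\kappa^y_k(t^*)=-\Delta_k\sum_e\chi_ey^k_e\nabla_e-\Delta_k\sum_t\theta_th(t).
\]
In particular, both have mean zero given $\calF_k$. Outside $\calB_k$ we have $\tilde r^k_e\ge1/2$, so
\[
Q\coloneqq\EE_k\sum_e\chi_e\nabla_e^2\le2\sum_{s,t}\mu_k(s,t)(\theta_s-\theta_t)^2+N\eta=O(1/W).
\]
Each summand indexed by $e$ depends only on the window of $e$, and a window meets at most $4L+5$ windows. Since $\PP_k$ is a product measure, \eqref{eq:bounded} gives
\[
\Var_k\sum_e\chi_er^k_e\nabla_e=O(LQ)=O(q\ell/W),\qquad\Var_k\sum_e\chi_ey^k_e\nabla_e=O(Lp^2Q)=O(\ell/W).
\]

It remains to treat $h$. If $k\ge M$, only late bits are reported, and $\Delta_kh(t)=0$. If $k<M$, the late bits are still uniform under $\PP_k$, so each run is marked with probability $1/4$. Therefore
\[
\EE_k\sum_{\text{all runs}}(\theta_{\text{open}}-\theta_{\text{close}})^2=4\,\EE_k\sum_{\text{marked runs}}(\theta_{\text{open}}-\theta_{\text{close}})^2\le4(Q+N\eta),
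\]
and Lemma~\ref{lem:variance} gives $\Var_k\sum_t\theta_th(t)=O(\ell/W)$. Together with~\eqref{eq:contract}, this shows that for all $k<\tau$ and all $t^*$,
\begin{equation}\label{eq:kappa}
\EE_k[\kappa^r_k(t^*)^2]=O(\gamma^2q\ell/W),\qquad\EE_k[\kappa^y_k(t^*)^2]=O(\gamma^2\ell/W).
\end{equation}

\paragraph{The weights stay in range.}
Fix a slot $e$, and let $\calG_k$ be generated by $\calF_k$ and the window of $e$. The law of the reports of round $k$ given $\calG_k$ has density $1/\Lambda^k_e$ with respect to their law given $\calF_k$. Let $\kappa$ be $\kappa^r_k(s(e))$ or $\kappa^y_k(s(e))$, which is a function of these reports and of $\calF_k$. For $k<\tau$ we obtain
\[
\EE[\kappa\Lambda^k_e\mid\calG_k]=\EE_k\kappa=0\qquad\text{and}\qquad\EE[(\kappa\Lambda^k_e)^2\mid\calG_k]\le2\,\EE_k\kappa^2 .
\]
The factor $\tilde r^k_e\le3/2$ is $\calG_k$-measurable. Hence $r^k_e$ and $y^k_e$, stopped at $\tau$, are martingales for $(\calG_k)$, with increments at most $N^{-6}$. Since $2M\gamma^2=O(\ell)$, the bounds~\eqref{eq:kappa} show that their conditional variances sum to $O(q\ell^2/W)$ and $O(\ell^2/W)$, respectively.

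Apply Fact~\ref{fact:freedman} with $x=1/2$ and with $x=p/4=1/(8q)$. As $W\ge C_0q^2\ell^3$ with $C_0$ large, the pair $(r^\tau_e,y^\tau_e)$ is out of range with probability at most $N^{-60}$. A union bound and Lemma~\ref{lem:runs}(d) give $\PP[\calB_\tau]\le2N^{-50}$. On the other hand, the definition of $\tau$ gives
\[
\PP[\calB_\tau]\ge\sum_{k<2M}\EE\big[\one[\tau=k]\,\PP_k[\calB_k]\big]\ge\eta\,\PP[\tau<2M].
\]
Thus $\PP[\tau<2M]\le2N^{-30}$.

\paragraph{The reports determine the seeds.}
Let $\omega$ be the true seeds, and let $\omega'$ be a conditionally independent sample from $\PP_{2M}$. Both have the same joint law with the reports. The majority of the $M$ reports on a bit fails to identify it with probability at most $\exp(-M\gamma^2/2)\le N^{-100}$. So $\omega$ and $\omega'$ agree on all early and late bits, except with probability $2N^{-98}$. Also, with probability at least $1-2N\cdot2^{-B}$, no $U_j$ in $\omega$ is within $2^{-B}$ of its reset threshold. Hence $\omega$ and $\omega'$ have the same early bits, late bits, and resets, except with probability $N^{-97}$.

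Let $G$ be one of $\dv r(t)$, $h(t)+\dv y(t)$, and $\hat a^t_i+\dv_iy(t)$. It is determined by these bits, the resets, and the reports. On $\{\tau=2M\}$ it is at most $5N$ in absolute value. Therefore
\begin{equation}\label{eq:identify}
\EE\big[\one[\tau=2M]\,|G-\EE_{2M}G|\big]\le\EE\big[\one[\tau=2M]\,|G(\omega)-G(\omega')|\big]\le N^{-95}.
\end{equation}

Let $\calS$ be the event that $\tau=2M$, that $\calB_{2M}$ does not occur, and that $|G-\EE_{2M}G|\le N^{-50}$ for the $2T$ variables $G=\dv r(t)$ and $G=h(t)+\dv y(t)$. The bounds above and Markov's inequality give $\PP[\calS]\ge1-N^{-29}$. Properties (a) and (b) hold on $\calS$ by definition. Summing Lemma~\ref{lem:runs}(e) over the parties gives $|\EE[h(t)+\dv y^0(t)]|\le N^{-49}$. Property (c) now follows from~\eqref{eq:invariant} and Lemma~\ref{lem:runs}(e).

\paragraph{The marginals.}
Let $Z_k=\EE_k[\hat a^t_i+\dv_iy^k(t)]$. By~\eqref{eq:update} and~\eqref{eq:undo}, the increment $Z_{k+1}-Z_k$ equals $\Delta_k[\hat a^t_i+\dv_iy^k(t)]$ plus a linear combination of the $\kappa^y_k(s)$ with $\calF_k$-measurable coefficients. For $k<\tau$, it has mean zero given $\calF_k$. Hence $\EE Z_\tau=Z_0$, which is within $N^{-50}$ of $v^t_i$. By~\eqref{eq:bounded}, we have $|\hat a^t_i+\dv_iy^k(t)|\le2$ for $k\le\tau$. With~\eqref{eq:identify}, this shows that $\EE[\one_\calS(\hat a^t_i+\dv_iy(t))]$ is within $4N^{-29}+N^{-95}$ of $\EE Z_\tau$. This proves the last claim of the lemma.\qed

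\subsection{Proof of Lemma~\ref{lem:final}}

Condition on seeds and reports that lie in $\calS$. All weights are then fixed, and we can give up only because $|\lambda_t|>p/4$. Let $\mu(s,t)$ be the total weight $r_e$ of the usable runs that open at $s$ and close at $t$. By Lemma~\ref{lem:weights}, this network satisfies the assumptions of Lemma~\ref{lem:transport} with $K=W/32$.

Let $\zeta_e=X_e-x_e$ for runs that are rounded before we give up, and let $\zeta_e=0$ for all other usable runs. In every election, $\sum_{e\in O_t}\zeta_e=0$, and these variables have mean zero given the past. Let $\tilde\lambda$ solve~\eqref{eq:system} with
\[
d(t)=\sum_{e\in I_t}\zeta_e-\big(h(t)+\dv y(t)\big).
\]
Substituting $X_e=y_e+r_e\lambda_{s(e)}+\zeta_e$ into~\eqref{eq:lambda} shows that $\lambda_t=\tilde\lambda_t$ up to and including the election in which we give up.

Fix $t^*$, let $\theta$ be given by Lemma~\ref{lem:transport}, and write $\nabla_e=\theta_{s(e)}-\theta_{z(e)}$ for usable runs. The errors $\zeta_e$ sum to zero over each $O_t$, so $\sum_e\zeta_e\theta_{s(e)}=0$. Using also Lemma~\ref{lem:weights}(c) and $r_e\ge1/2$, we get
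\begin{equation}\label{eq:lambdabound}
\Big|\tilde\lambda_{t^*}+\sum_e\zeta_e\nabla_e\Big|\le N^{-19}\qquad\text{and}\qquad\sum_e\nabla_e^2\le\frac{192}W.
\end{equation}
Apply the exponential bound of Fact~\ref{fact:round} one election at a time. It gives
\[
\PP\Big[\Big|\sum_e\zeta_e\nabla_e\Big|\ge\frac p8\Big]\le2\exp\Big(-\frac{p^2W}{64\cdot192}\Big)\le N^{-21}.
\]
So the conditional probability of giving up is at most $N^{-20}$. Adding the probability that $\calS$ fails proves the first claim.

For the marginals, put $\tilde X_e=y_e+r_e\tilde\lambda_{s(e)}+\zeta_e$ and $\tilde a^t_i=\hat a^t_i+\dv_i\tilde X(t)$. If election $t$ is completed, then $\tilde a^t_i$ is the actual number of seats of party $i$. By~\eqref{eq:lambdabound}, we always have $|\tilde a^t_i|\le7N$, and the conditional mean of $\tilde a^t_i$ is within $4N^{-19}$ of $\hat a^t_i+\dv_iy(t)$. Hence the conditional probability of completing election $t$ with a seat for party $i$ is within $11N^{-19}$ of $\hat a^t_i+\dv_iy(t)$. Averaging over $\calS$, whose complement has probability at most $N^{-20}$, and using the last claim of Lemma~\ref{lem:weights} completes the proof.\qed

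\section{Proofs Deferred from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m$ be the power of two in $[2W,4W)$, and let $n=4m$. Let $d$ be the largest power of two that is at most $\sqrt{m\ln T}/4$. Then $1\le d\le m/4$. Put $\delta=d/(2m)$, so that
\[
\frac1{32}\sqrt{\frac{\ln T}W}\le\delta\le\frac18 .
\]

We describe a random instance. In election $1$, every party has vote $1/2$. For each even $t$, draw a fresh uniform set $S$ of $2m$ parties. Its members have vote $1/2-\delta$ in election $t$, and vote $1/2+\delta$ in election $t+1$ if $t<T$. All other votes are zero. The house sizes in these elections are $m-d$ and $m+d$. Every election has size at least $3m/4\ge W$, and all votes are multiples of $\delta$.

Consider an even $t$, and suppose that the deviation so far is below $1+\delta$. All cumulative votes are odd multiples of $1/2$, so each surplus $A^{t-1}_i-V^{t-1}_i$ is $\pm1/2$. The surpluses sum to zero, so exactly $2m$ parties are behind. If a party that is ahead gets a seat in election $t$, its surplus becomes $1+\delta$. This must happen if the number $Y$ of members of $S$ that are behind is less than $m-d$.

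The set $S$ is independent of the past. For $0\le k\le m/2$,
\[
\frac{\PP[Y=m-k]}{\PP[Y=m]}=\prod_{j=1}^k\Big(\frac{m-j+1}{m+j}\Big)^2\ge\prod_{j=1}^k\exp\Big(-\frac{4(2j-1)}m\Big)=\exp\Big(-\frac{4k^2}m\Big),
\]
and $\PP[Y=m]=\binom{2m}m^2/\binom{4m}{2m}=\Omega(1/\sqrt m)$. Sum over $d<k\le d+\lceil\sqrt m\rceil$. These values satisfy $k\le m/2$ and $k^2\le2d^2+8m$, so
\[
\PP[Y<m-d]=\Omega\big(\exp(-8d^2/m)\big)=\Omega(T^{-1/2}).
\]
There are $\lfloor T/2\rfloor$ even elections. Hence the deviation stays below $1+\delta$ with probability at most $\exp(-c\sqrt T)$. By averaging, the same bound holds for some fixed instance.\qed

\subsection{Proof of Proposition~\ref{prop:det}}

Consider a deterministic method first. We keep all surpluses $A^t_i-V^t_i$ in $\frac12\ZZ$. As long as they lie in $(-\alpha,\alpha)$, they take fewer than $4\alpha$ values, so some $2W$ parties have the same surplus. Give each of these parties vote $1/2$. This election has size $W$. Exactly half of its participants get a seat, so the sum of the squared surpluses grows by $W/2$.

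If the deviation stayed below $\alpha$ for $T=16\alpha^3$ elections, this sum would reach $8\alpha^3W=n\alpha^2$, a contradiction. Once the deviation reaches $\alpha$, we complete the instance with arbitrary elections of the same kind.

For a randomized method, every outcome of its randomness fails on one of finitely many instances. So the method fails on one of them with positive probability.\qed

\end{document}
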